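\documentclass{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\epsilon}{\varepsilon}

\def\DBS{\operatorname{DBSCAN}}
\def\HDBS{\operatorname{HDBSCAN}}
\def\core{\operatorname{core}}
\def\VR{\operatorname{VR}}
\def\Cl{\operatorname{Cl}}
\def\diam{\operatorname{diam}}
\def\bd{\operatorname{bd}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[The homotopy type of density based clusters]{Geometric reconstructions of the homotopy type of density based clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

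\begin{abstract}
Garcia-Pulido and Samardzhiev showed that the interior of a $\DBS^*$ cluster of a finite $X\subset\R^n$ has no influence on how clusters merge at larger scales. These clusters are the connected components of the degree-Rips complex of $X$. We ask which points of a cluster influence the rest of the topology of this complex.

We prove that a point can be deleted from a Rips complex on the evidence of its neighbourhood precisely when no body of constant width isolates it from its neighbours. Moreover, all such points outside a net can be deleted at once, without changing the homotopy type at any larger scale. We also construct a subgraph of the reachability graph that has exactly the degree-Rips persistent homology, in all degrees and at all scales.

For $N$ random points of a Lipschitz domain and a fixed density parameter, $O(N^{1-1/n})$ points suffice above any fixed scale, and this order is optimal. In the plane our graph has $O(N)$ edges in expectation.
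\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a finite subset of $\R^n$ and fix an integer $k\geq0$. A point of $X$ is a \emph{core point} at scale $\alpha$ if at least $k$ other points lie within distance $\alpha$ of it. The sets of core points of diameter at most $\alpha$ form a simplicial complex, the \emph{degree-Rips complex} \cite{LW}. Its connected components are the $\DBS^*$ clusters, and their evolution in $\alpha$ is the hierarchy used by $\HDBS^*$ \cite{Ester,Campello,RS}. Its higher homology describes the loops and cavities of the clusters. When $k=0$ it is the usual Rips complex.

Garcia-Pulido and Samardzhiev \cite{GS} use a grid of cubes to divide each cluster into an interior and a boundary. They prove that only the points near the boundary take part in later merges, which allows them to discard the others. It is natural to ask whether the interior is also irrelevant to the \emph{homotopy type} at later scales and, if so, which points make up the boundary that matters. One cannot simply discard the interior, since this turns a disc into an annulus. One can hope to replace it by very few points.

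Replacing all of $X$ by a net gives sparse filtrations which approximate the persistent homology \cite{Sheehy,CJS}. See \cite{Compressed} for compressions and approximations of degree-Rips bifiltrations, and \cite{McCabe} for lower bounds in general metric spaces. Exact answers are known for dense samples at scales where the complex recovers the sampled space \cite{Latschev,ALS}, and for samples of convex bodies \cite{Kahle}. Among exact reductions valid at every scale, edge collapses \cite{BP} start from the whole graph, and the reduced filtration of \cite{KMRT} keeps all the edges while saving higher simplices. We are not aware of earlier bounds on the number of points or edges needed to reproduce the Rips filtration of a sample of a non-convex domain exactly, in all degrees and at large scales.

In this article we answer both parts of the question. We begin with the cubes of \cite{GS}. If one keeps a single point of each interior cube at scale $\epsilon$, then the homotopy type is unchanged at every scale $\alpha\geq3\epsilon$ (see Proposition \ref{prop:cubes}). By iterating, we obtain a weighted graph $\F$ whose clique complex is homotopy equivalent to the degree-Rips complex at every scale, see Theorem \ref{thm:graph}. The main theorem of \cite{GS} is the analogous statement for connected components.

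We then remove the grid and identify the boundary exactly. We call a point \emph{exposed} if some body of constant width $\alpha$ contains it and none of its neighbours. The points that can be deleted after inspecting their neighbourhood are precisely those that are not exposed. The difficulty is to delete them simultaneously, because the neighbours that justify one deletion may be deleted as well. Our main result, Theorem \ref{thm:main}, shows that this is possible provided one keeps a net of mesh $\theta\alpha$, where $\theta$ is an absolute constant, independent even of $n$. For a set of diameter at most $\alpha/4$ no net is needed, and the exposed points form the unique smallest subset that can replace it in every dataset.

All our deletions use Virk's local domination lemma. The idea of combining it with Jung's theorem also comes from his work on Rips complexes of lattices \cite{Virk}. The main new ingredient is a descent argument inside a body of constant width (see Proposition \ref{prop:descent}).

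To measure what is saved, we end with two examples. For $N$ random points of a Lipschitz domain and fixed $k$, we keep $O(N^{1-1/n})$ points above any fixed scale, and $\F$ has $O(N^{2-2/n})$ edges, both in expectation (Section \ref{sec:random}). For a spherical shell, no subset of smaller order has the correct persistent homology (Section \ref{sec:shell}).

\section{\texorpdfstring{$\DBS^*$}{DBSCAN*} and degree-Rips complexes}

Throughout, $n\geq2$. We write $|A|$ for cardinality, $\|\cdot\|$ for the Euclidean norm, $B_r(p)$ for the closed ball and $B_r(A)=\bigcup_{p\in A}B_r(p)$. We use Jung's theorem in the following form \cite{Eggleston}: the smallest ball containing a non-empty compact set of diameter at most $a$ has radius at most $a/\sqrt2$, and its centre lies in the convex hull of the set.

\subsection{Degree-Rips complexes}

For finite $A\subset\R^n$, the \emph{Rips complex} $\VR(A,\alpha)$ has as simplices the non-empty subsets of $A$ of diameter at most $\alpha$.

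\begin{defn}
For $p\in X$, let $\core_k(p)$ be the least $\epsilon\geq0$ with $|B_\epsilon(p)\cap X|>k$, or $\infty$ if there is none. The set of \emph{core points} is $\C(\alpha)=\{p\in X:\core_k(p)\leq\alpha\}$, and the \emph{degree-Rips complex} is $\VR(\C(\alpha),\alpha)$. The \emph{reachability distance} between $p\neq q$ is
\[
\rho(p,q)=\max\{\core_k(p),\core_k(q),\|p-q\|\}.
\]
\end{defn}

Thus the edges of the degree-Rips complex are the pairs with $\rho(p,q)\leq\alpha$. Core distances always refer to the whole of $X$.

All our homotopy equivalences are inclusions. They therefore commute with changes of scale and induce isomorphisms of persistent homology.

\subsection{Deleting a vertex}

A complex is \emph{flag} if every set of pairwise adjacent vertices is a simplex. We say that a vertex $p$ \emph{can be deleted} from a complex $L$ if the subcomplex induced on the other vertices includes into $L$ as a homotopy equivalence. The next lemma is \cite[Theorem 3.4]{Virk} and its proof.

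\begin{lem}\label{lem:virk}
Let $W$ be a simplex of a finite flag complex $L$. Say that a simplex $\sigma$ \emph{extends into} $W$ if $\sigma\cup\{w\}\in L$ for some $w\in W$.
\begin{enumerate}
\item If every simplex extends into $W$, then $L$ is contractible.
\item If $p\notin W$ is a vertex and every simplex containing $p$ extends into $W$, then $p$ can be deleted from $L$.
\end{enumerate}
\end{lem}

\begin{proof}
In (1), the closed stars of the vertices of $W$ cover $L$. Since $L$ is flag and $W$ is a simplex, every intersection of these stars is a cone. By the nerve theorem, $L$ is contractible. In (2), apply (1) to the link of $p$ and the neighbours of $p$ in $W$. The star of $p$ is then attached to the rest of $L$ along a contractible subcomplex.
\end{proof}

\section{Reconstructing degree-Rips complexes using covering cubes}\label{sec:cubes}

In this section we show that a small change to the construction of \cite{GS} preserves the whole homotopy type.

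Let $\QQ(\epsilon)$ be the standard partition of $\R^n$ into half-open cubes of side $\epsilon/(2\sqrt n)$, and hence of diameter $\epsilon/2$. Fix a total order on $X$ along which $\core_k$ is non-decreasing.

\begin{defn}
The \emph{representative} of a cube that meets $X$ is the first point of $X$ in it. We write $R(\epsilon)$ for the set of representatives of cubes in $\QQ(\epsilon)$.

A point $p\in X$ is \emph{$\epsilon$-deep} if every cube of $\QQ(\epsilon)$ that meets $B_\epsilon(p)$ also meets $\C(\epsilon)$. In this case $W_\epsilon(p)$ denotes the set of representatives of these cubes.
\end{defn}

By the choice of order, an $\epsilon$-deep point satisfies
\begin{equation}\label{eqn:W}
W_\epsilon(p)\subset\C(\epsilon)\cap B_{3\epsilon/2}(p)\qquad\text{and}\qquad\core_k(p)\leq\tfrac32\epsilon.
\end{equation}

\subsection{Thinning the interior}

We first show that a simplex containing a deep point has a common neighbour among the nearby representatives.

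\begin{lem}\label{lem:deep}
Let $p$ be $\epsilon$-deep and let $\sigma\subset B_t(p)$ be a non-empty finite set of diameter at most $a$, where
\begin{equation}\label{eqn:ta}
4t^2-2a^2\geq(t+\tfrac34\epsilon)^2.
\end{equation}
Then $\sigma\subset B_t(w)$ for some $w\in W_\epsilon(p)$.
\end{lem}

\begin{proof}
Set $h=\sqrt{t^2-a^2/2}$, so that $2t\geq2h\geq t+\frac34\epsilon$. By Jung's theorem there is $c$ with $\|q-c\|^2\leq t^2-h^2$ for all $q\in\sigma$. Let $D=\|c-p\|$. We find $z\in B_\epsilon(p)$ with
\begin{equation}\label{eqn:z}
\|q-z\|^2\leq t^2-2\epsilon h+\epsilon^2\qquad\text{for all }q\in\sigma.
\end{equation}
If $D\leq\epsilon$, then $z=c$ works because $(h-\epsilon)^2\geq0$. Otherwise let $\lambda=\epsilon/D$ and $z=(1-\lambda)p+\lambda c$. Then
\begin{align*}
\|q-z\|^2&=(1-\lambda)\|q-p\|^2+\lambda\|q-c\|^2-\lambda(1-\lambda)D^2\\
&\leq t^2-\epsilon(h^2/D+D)+\epsilon^2,
\end{align*}
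and \eqref{eqn:z} follows from $h^2/D+D\geq2h$.

The right-hand side of \eqref{eqn:z} is at most $(t-\epsilon/2)^2$, and $t\geq\frac34\epsilon$. We may therefore take $w$ to be the representative of the cube containing $z$.
\end{proof}

\begin{defn}\label{defn:stages}
Fix $\epsilon_1>0$ and let $\epsilon_i=2^{i-1}\epsilon_1$. Set $X_1=X$ and
\[
X_{i+1}=\{p\in X_i: p\in R(\epsilon_i)\text{ or $p$ is not $\epsilon_i$-deep}\}.
\]
\end{defn}

The grids are nested, so $R(\epsilon_{i+1})\subset R(\epsilon_i)$. Consequently $R(\epsilon_i)\subset X_{i+1}$.

\begin{prop}\label{prop:cubes}
For every $i\geq1$ and $\alpha\geq3\epsilon_i$, the inclusion
\[
\VR(X_{i+1}\cap\C(\alpha),\alpha)\hookrightarrow\VR(\C(\alpha),\alpha)
\]
is a homotopy equivalence.
\end{prop}

\begin{proof}
For $j=1,\dots,i$ in turn, delete the vertices $p\in X_j\setminus X_{j+1}$ one at a time. The set $W_{\epsilon_j}(p)$ lies in $X_{j+1}$ and, by \eqref{eqn:W}, is a simplex of the current complex. Condition \eqref{eqn:ta} holds with $\epsilon=\epsilon_j$ and $t=a=\alpha$. By Lemma \ref{lem:deep}, every simplex containing $p$ extends into $W_{\epsilon_j}(p)$, so Lemma \ref{lem:virk} applies.
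\end{proof}

\begin{rmk}
Up to the convention on faces of cubes, every point outside the set $F(X,\epsilon_1)$ retained in \cite[Section 5]{GS} is $\epsilon_1$-deep. So $X_2$ adds to that set at most one point for each cube that meets $\C(\epsilon_1)$. In the plane, the $7\times7$ block around such a cube contains more than $k$ points, so there are at most $49|X|/(k+1)$ of them. For the value $k=1900$ used in \cite{GS}, this is less than $2.6\%$ of the data.
\end{rmk}

\subsection{Building a sparse graph}

We now combine all the stages into one graph. As in \cite{Sheehy,CJS}, each point stops acquiring edges at a certain scale.

\begin{defn}
Set $t(p)=9\epsilon_i$ if $p\in X_i\setminus X_{i+1}$, and $t(p)=\infty$ if $p$ lies in every $X_i$. Let $\F$ be the graph on $X$ with an edge $(p,q)$ of weight $\rho(p,q)$ whenever
\[
\rho(p,q)\leq\min\{t(p),t(q)\}.
\]
Let $\Cl(\F,\alpha)$ be the flag complex with vertex set $\C(\alpha)$ whose edges are those of $\F$ of weight at most $\alpha$.
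\end{defn}

\begin{thm}\label{thm:graph}
For every $\alpha\geq0$, the inclusion $\Cl(\F,\alpha)\hookrightarrow\VR(\C(\alpha),\alpha)$ is a homotopy equivalence.
\end{thm}

\begin{proof}
The two complexes are equal if $\alpha\leq9\epsilon_1$. Otherwise let $i$ be maximal with $9\epsilon_i<\alpha$ and set $Z=X_{i+1}\cap\C(\alpha)$. Both complexes induce $\VR(Z,\alpha)$ on $Z$. By Proposition \ref{prop:cubes}, it suffices to delete the vertices outside $Z$ from $\Cl(\F,\alpha)$. We do so in order of non-decreasing $t$.

Let $p$ be the next vertex, and write $t=t(p)=9\epsilon$. Put $\tau(q)=\min\{\alpha,t(q)\}$. Every remaining vertex has $\tau(q)\geq t$, and $q,q'$ are adjacent if and only if $\rho(q,q')\leq\min\{\tau(q),\tau(q')\}$. Each $w\in W_\epsilon(p)$ has $t(w)\geq2t$, so it remains. By \eqref{eqn:W}, $W_\epsilon(p)$ is a simplex.

Let $\sigma$ be a remaining simplex containing $p$. Every $q\in\sigma$ has $\core_k(q)\leq t$ and $\|q-p\|\leq t$. The set
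\[
\sigma'=\{q\in\sigma:\tau(q)<t+\tfrac32\epsilon\}
\]
contains $p$ and has diameter at most $10.5\epsilon$. Since $4\cdot9^2-2\cdot10.5^2\geq9.75^2$, Lemma \ref{lem:deep} gives $w\in W_\epsilon(p)$ with $\sigma'\subset B_t(w)$. Thus $w$ is equal or adjacent to each point of $\sigma'$.

If $q\in\sigma\setminus\sigma'$ and $q\neq w$, then $\rho(q,w)\leq t+\frac32\epsilon\leq\tau(q)$. In this case $\alpha\geq t+\frac32\epsilon$, so also $\tau(w)\geq t+\frac32\epsilon$, and $q$ is adjacent to $w$. Hence $\sigma$ extends into $W_\epsilon(p)$, and $p$ can be deleted.
\end{proof}

\section{Geometric constructions relative to bodies of constant width}

In this section we define a boundary of a finite set $A\subset\R^n$ that does not depend on a grid.

An \emph{$\alpha$-body} is a compact convex set whose width in every direction is $\alpha>0$. We use two classical facts \cite[Chapter 7]{Eggleston}. Every set of diameter at most $\alpha$ is contained in an $\alpha$-body, and every $\alpha$-body $K$ satisfies
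\begin{equation}\label{eqn:complete}
K=\bigcap_{q\in K}B_\alpha(q).
\end{equation}
In particular, $K$ has diameter $\alpha$ and is strictly convex.

\begin{defn}
For $r>0$, let $\partial_{\alpha,r}A$ be the set of $p\in A$ for which some $\alpha$-body $K$ satisfies
\[
K\cap B_r(p)\cap A=\{p\}.
\]
We call these points \emph{exposed}. We write $\partial_\alpha A=\partial_{\alpha,\alpha}A$, which is the set of $p$ with $K\cap A=\{p\}$ for some $\alpha$-body $K$.
\end{defn}

Shrinking a body towards $p$ shows that
\begin{equation}\label{eqn:monotone}
\partial_{\beta,r}A\subset\partial_{\alpha,r}A\quad\text{and}\quad\partial_\beta A\subset\partial_\alpha A\qquad\text{for }\beta\geq\alpha.
\end{equation}

\begin{rmk}
Allowing only balls gives the extreme points used to define alpha shapes \cite{EKS}. There are more exposed points than these. Let $A\subset\R^2$ consist of the vertices of a triangle and an interior point $p$ that sees one side under an angle greater than $120^\circ$. For large $\alpha$ we have $B_\alpha(A)=B_\alpha(A\setminus\{p\})$, so $p$ is irrelevant to connected components and to \v Cech complexes. However, a Reuleaux triangle has corners of $120^\circ$, so $p\in\partial_\alpha A$ for every $\alpha$. In the plane, exposed points are thus a curved version of the unoriented $\Theta$-maxima of \cite{Avis}, with $\Theta=120^\circ$.
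\end{rmk}

We first show that an exposed point can always be detected by adding other points.

\begin{lem}\label{lem:euler}
If $p\in\partial_\alpha A$, there is a finite set $Z$, disjoint from $A$, such that $p$ cannot be deleted from $\VR(A\cup Z,\alpha)$. Each point of $Z$ is at distance greater than $\alpha$ from some point of $A$.
\end{lem}

\begin{proof}
Let $K\cap A=\{p\}$. By \eqref{eqn:complete}, for each $a\in A\setminus\{p\}$ there is $q_a\in K$ with $\|q_a-a\|>\alpha$. Let $Q$ be the set of those $q_a$ that differ from $p$. Then $Q\cap A=\emptyset$, and $Q\cup\{p\}$ is a maximal simplex of $\VR(A\cup Q,\alpha)$.

For $Z\subset Q$, let $e(Z)$ be the sum of $(-1)^{\dim\gamma}$ over the simplices $\gamma$ of $\VR(A\cup Z,\alpha)$ that contain $p$. By inclusion and exclusion,
\[
\sum_{Z\subset Q}(-1)^{|Q\setminus Z|}e(Z)=\sum_{\gamma\supset Q\cup\{p\}}(-1)^{\dim\gamma}=\pm1.
\]
So $e(Z)\neq0$ for some $Z$, and removing $p$ from $\VR(A\cup Z,\alpha)$ changes the Euler characteristic.
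\end{proof}

Next we find exposed points in sets of small diameter.

\begin{lem}\label{lem:translate}
Suppose that $\diam A\leq\alpha/4$. Every $\alpha$-body $K$ that meets $A$ also meets $\partial_\alpha A$.
\end{lem}

\begin{proof}
We first find $v\neq0$ such that
\begin{equation}\label{eqn:slide}
(K+sv)\cap A\subset K\qquad\text{for all }s\geq0.
\end{equation}
If $A\subset K$, any $v$ will do. Otherwise choose $p\in A\cap K$ and $c$ with $K\subset B_{\alpha/\sqrt2}(c)$, and let $v=c-p$. Given $a\in A\setminus K$, take $q\in K$ with $\|q-a\|>\alpha$. Then $\|q-p\|>3\alpha/4$, and
\begin{align*}
2\langle q-a,v\rangle&=\|q-p\|^2+\|a-c\|^2-\|q-c\|^2-\|a-p\|^2\\
&>\left(\tfrac9{16}-\tfrac12-\tfrac1{16}\right)\alpha^2=0.
\end{align*}
Hence $v\neq0$ and $\|q+sv-a\|>\alpha$, so that $a\notin K+sv$. This proves \eqref{eqn:slide}.

The set of $x$ for which $K+x$ meets $A$ is the compact set $V=\bigcup_{a\in A}(a-K)$. Let $s\geq0$ be maximal with $sv\in V$. For $s'>s$, let $y=s'v$ and let $x$ be a nearest point of $V$ to $y$. As $s'$ decreases to $s$, the point $x$ tends to $sv$. So we may choose $s'$ such that
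\[
\emptyset\neq(K+x)\cap A\subset(K+sv)\cap A\subset K.
\]
If $a\in(K+x)\cap A$, then $x$ is the nearest point of the convex set $a-K$ to $y$. Therefore $a-x$ minimises the non-zero functional $\langle\,\cdot\,,y-x\rangle$ on $K$. By strict convexity there is only one such $a$, and it lies in $K\cap\partial_\alpha A$.
\end{proof}

For a larger set we apply this lemma inside a small ball. The point that it produces may lie at the edge of the ball, in which case it need not be exposed, and we start again from there. The next proof shows that this can happen only a bounded number of times.

\begin{prop}\label{prop:descent}
There is an absolute constant $0<\theta<1/100$ with the following property. Let $0<r\leq\theta\alpha$ and let $K$ be an $\alpha$-body containing $p\in A$. Then there is $x\in A\cap K\cap B_{\alpha/100}(p)$ such that
\[
x\in\partial_{\alpha,r}A\qquad\text{or}\qquad B_r(x)\subset K.
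\]
\end{prop}

\begin{proof}
We may assume that $\alpha=1$. Let $\ell_j=100^{-j}/200$ and $\theta=\ell_{35}$. Starting from $x_0=p$, we construct points $x_j\in A\cap K$ with $\|x_{j+1}-x_j\|\leq\ell_j$. They all lie in $B_{1/100}(p)$. Given $x_j$ with $j\leq35$, consider the compact set
\[
\sigma_j=\{q\in K:\|q-x_j\|\geq1-2\ell_j\}.
\]
If it is empty, then $B_r(x_j)\subset K$ by \eqref{eqn:complete} and we are done. Otherwise let $R_j\leq1/\sqrt2$ be the radius of the smallest ball containing it.

For $j\leq34$ we will construct $x_{j+1}$ so that $x_{j+1}\in\partial_{1,r}A$, or $\sigma_{j+1}=\emptyset$, or
\begin{equation}\label{eqn:drop}
R_{j+1}^2\leq R_j^2-0.12^2.
\end{equation}
In the first two cases we are done. Since $35\cdot0.12^2>1/2$, the third cannot occur for all of $j=0,\dots,34$, so this will complete the proof.

Write $x=x_j$ and $\ell=\ell_j$, and let $c$ be the centre of the smallest ball containing $\sigma_j$. It is a convex combination $c=\sum\lambda_qq$ of points of $\sigma_j$, so
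\[
\|c-x\|^2=\sum\lambda_q\left(\|q-x\|^2-\|q-c\|^2\right)\geq0.99^2-\tfrac12>0.69^2.
\]
For $q\in\sigma_j$ we have $\|q-c\|\leq1/\sqrt2<\|q-x\|\sin46^\circ$, so the angle between $q-x$ and $c-x$ is less than $46^\circ$.

Let $U$ be the set of unit vectors within $14^\circ$ of $c-x$. Two vectors of norm at most $1$ that make an angle of at most $60^\circ$ are at distance at most $1$. Therefore $\sigma_j\cup\{x\}\cup(x+U)$ has diameter at most $1$, and lies in a $1$-body $K'$. Lemma \ref{lem:translate}, applied to $K'$ and $A\cap B_\ell(x)$, gives a point
\[
x_{j+1}\in K'\cap\partial_1(A\cap B_\ell(x)).
\]
This point is within distance $1$ of every point of $\sigma_j$, because $\sigma_j\subset K'$. It is within distance $1$ of every other point of $K$, because it lies in $B_\ell(x)$. By \eqref{eqn:complete}, $x_{j+1}\in K$.

Write $x_{j+1}=x+se$ with $\|e\|=1$ and $0\leq s\leq\ell$. If $s<\ell/2$, then $B_r(x_{j+1})\subset B_\ell(x)$, and so $x_{j+1}\in\partial_{1,r}A$.

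Now suppose that $s\geq\ell/2$. For every $u\in U$ we have $\|se-u\|\leq1$, and hence $\langle e,u\rangle>0$. The angle between $e$ and $c-x$ is therefore at most $76^\circ$, which gives
\[
\langle e,c-x\rangle\geq0.69\sin14^\circ>0.165.
\]
Let $q\in\sigma_{j+1}$. Then $\|q-x\|\geq1-2\ell_{j+1}-\ell\geq1-2\ell$, so $q\in\sigma_j$. Moreover
\[
1-4\ell_{j+1}\leq\|q-x_{j+1}\|^2\leq1-2s\langle e,q-x\rangle+s^2,
\]
so $\langle e,q-x\rangle\leq2\ell_{j+1}/s+s/2\leq0.0425$. It follows that $\langle e,c-q\rangle\geq0.12$, and
\[
\|q-(c-0.12e)\|^2=\|q-c\|^2-0.24\langle e,c-q\rangle+0.12^2\leq R_j^2-0.12^2.
\]
This proves \eqref{eqn:drop} when $\sigma_{j+1}\neq\emptyset$.
\end{proof}

\section{Reconstructing Rips complexes using exposed points}

We now use the previous section to determine which points of a cluster are needed. We ask for a subset that can replace the cluster whatever the rest of the data may be.

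\begin{defn}
A subset $Y\subset A$ is an \emph{$\alpha$-substitute} for $A$ if the inclusion
\[
\VR(Y\cup Z,\beta)\hookrightarrow\VR(A\cup Z,\beta)
\]
is a homotopy equivalence for every finite $Z\subset\R^n$ and every $\beta\geq\alpha$.
\end{defn}

If $A$ is a union of $\DBS^*$ clusters at a scale $\epsilon\leq\alpha$, we may take $Z=\C(\beta)\setminus A$. Replacing $A$ by an $\alpha$-substitute therefore preserves the homotopy type of the degree-Rips complex at all scales $\beta\geq\alpha$.

\begin{thm}\label{thm:main}
Let $A\subset\R^n$ be finite, let $\alpha>0$, and let $\theta$ be the absolute constant of Proposition \ref{prop:descent}.
\begin{enumerate}
\item Every $\alpha$-substitute for $A$ contains $\partial_\alpha A$. If $\diam A\leq\alpha/4$, then $\partial_\alpha A$ is itself an $\alpha$-substitute.
\item Let $0<r\leq\alpha/2$ and $p\in A$. Then $p\notin\partial_{\alpha,r}A$ if and only if $p$ can be deleted from $\VR(A',\alpha)$ for every finite $A'$ with $A'\cap B_r(p)=A\cap B_r(p)$.
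\item Let $0<r\leq\theta\alpha$. Every set $Y$ with
\[
\partial_{\alpha,r}A\subset Y\subset A\subset B_r(Y)
\]
is an $\alpha$-substitute for $A$.
\end{enumerate}
\end{thm}

\begin{proof}
Every simplex of a Rips complex at scale $\beta$ lies in a $\beta$-body. So, by Lemma \ref{lem:virk}, a vertex $p$ can be deleted if there is a simplex $W\not\ni p$ such that
\begin{equation}\label{eqn:hit}
\text{every $\beta$-body containing $p$ meets $W$.}
\end{equation}

For (1), suppose that $p\in\partial_\alpha A\setminus Y$ and take $Z$ from Lemma \ref{lem:euler}. The definition of a substitute then fails for the set $Z\cup(A\setminus\{p\})$ and $\beta=\alpha$. Now let $\diam A\leq\alpha/4$, $\beta\geq\alpha$ and let $Z$ be arbitrary. By Lemma \ref{lem:translate} and \eqref{eqn:monotone}, the set $W=\partial_\alpha A$ satisfies \eqref{eqn:hit} for every $p\in A$. Hence the points of $A\setminus(W\cup Z)$ can be deleted one at a time.

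For (2), if $p\notin\partial_{\alpha,r}A$, then $W=(A\cap B_r(p))\setminus\{p\}$ satisfies \eqref{eqn:hit} with $\beta=\alpha$. If $p\in\partial_{\alpha,r}A$, apply Lemma \ref{lem:euler} to $A\cap B_r(p)$. Since $2r\leq\alpha$, the resulting set $Z$ misses $B_r(p)$, and we take $A'=(A\cap B_r(p))\cup Z$.

For (3), fix $Z$ and $\beta\geq\alpha$. We delete the points $p\in A\setminus(Y\cup Z)$ one at a time, using $W=Y\cap B_{\beta/2}(p)$. Let $K$ be a $\beta$-body containing $p$, and let $x\in A\cap K\cap B_{\beta/100}(p)$ be given by Proposition \ref{prop:descent}. If $x\in\partial_{\beta,r}A$, then $x\in W$ by \eqref{eqn:monotone}. Otherwise $B_r(x)\subset K\cap B_{\beta/2}(p)$, and $B_r(x)$ contains a point of $Y$. In both cases $K$ meets $W$, as required.
\end{proof}

\begin{rmk}
Take $A=\C(\alpha)$, $r=\theta\alpha$ and $Y=\partial_{\alpha,r}A\cup(R(2r)\cap A)$. Each point of $R(2r)\cap A$ has more than $k$ points of $X$ within distance $\alpha$, and a ball of radius $\alpha$ meets $O_n(1)$ cubes of $\QQ(2r)$. So $Y$ consists of the points that fail the local test in (2), together with $O_n(|X|/(k+1))$ others.
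\end{rmk}

\section{Example: random samples of a domain}\label{sec:random}

Let $\Omega\subset\R^n$ be the closure of a bounded Lipschitz domain. The property that we use is that, for $0<s\leq t$, the part of the boundary of $\Omega$ in any ball of radius $t$ can be covered by $O((t/s)^{n-1})$ balls of radius $s$.

Let $f$ be a measurable function on $\Omega$, bounded above and below by positive constants. Let $X$ be a Poisson process on $\Omega$ with intensity $Nf$, where $N\geq k+1$. In Definition \ref{defn:stages} we take
\[
\epsilon_1=\left(\frac{k+1}{N}\right)^{1/n}.
\]
The positive constants $c,C$ depend only on $n$, $\Omega$ and $f$, and may change from line to line.

Call a cube $T\in\QQ(\epsilon_j)$ \emph{inner} if $B_{2\epsilon_j}(T)\subset\Omega$, and write $\xi_i(T)=|X_{i+1}\cap T|$.

\begin{lem}\label{lem:inner}
Let $j\leq i$ and $T\in\QQ(\epsilon_j)$. If $T$ is inner or $j=1$, then $\|\xi_i(T)\|_{L^2}\leq C(k+1)$.
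\end{lem}

\begin{proof}
Let $\mu=N\epsilon_j^n\geq1$. The variable $|X\cap T|$ is Poisson with mean at most $C\mu$, so its $L^4$ norm is at most $C\mu$. This settles the case $\mu\leq C_0(k+1)$ for any constant $C_0\geq1$, and in particular the case $j=1$.

In the remaining case $T$ is inner, so the boundedly many cubes of $\QQ(\epsilon_j)$ that meet $B_{\epsilon_j}(T)$ lie in $\Omega$. If $C_0$ is large enough, the expected number of points in each is at least $c\mu\geq2(k+1)$. Outside an event of probability $Ce^{-c\mu}$, each of them contains more than $k$ points, which then belong to $\C(\epsilon_j)$. When this happens, every point of $X\cap T$ is $\epsilon_j$-deep and $\xi_i(T)\leq1$. By H\"older's inequality, $\|\xi_i(T)\|_{L^2}\leq1+C\mu e^{-c\mu/4}\leq C$.
\end{proof}

\begin{thm}\label{thm:random}
For every $i\geq1$,
\[
\EE|X_{i+1}|\leq C\left((k+1)\epsilon_i^{-n}+(k+1)^{1/n}N^{1-1/n}\right).
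\]
The expected number of edges of $\F$ is at most $C(k+1)^{2/n}N^{2-2/n}$. In the plane this is $C(k+1)N$.
\end{thm}

\begin{proof}
Let $I$ be minimal with $\epsilon_I\geq\max\{1,\diam\Omega\}$, and first let $i\leq I$. At most $C\epsilon_i^{-n}$ cubes of $\QQ(\epsilon_i)$ meet $\Omega$. Those that are not inner lie within $3\epsilon_i$ of the boundary, so there are at most $C\epsilon_i^{1-n}$ of them.

Subdivide such a cube $S$ dyadically. Discard cubes that miss $\Omega$, and stop at cubes that are inner or belong to $\QQ(\epsilon_1)$. At most $C(\epsilon_i/\epsilon_j)^{n-1}$ cubes of $\QQ(\epsilon_j)$ are subdivided, so we finish with at most $C(\epsilon_i/\epsilon_1)^{n-1}$ cubes. By Lemma \ref{lem:inner} and the triangle inequality,
\[
\|\xi_i(S)\|_{L^2}\leq C(k+1)(\epsilon_i/\epsilon_1)^{n-1}.
\]
Summing over both kinds of cube gives
\begin{align}
\EE|X_{i+1}|&\leq C(k+1)\left(\epsilon_i^{-n}+\epsilon_1^{1-n}\right),\label{eqn:first}\\
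\sum_{S\in\QQ(\epsilon_i)}\EE\,\xi_i(S)^2&\leq C(k+1)^2\left(\epsilon_i^{-n}+\epsilon_i^{n-1}\epsilon_1^{2-2n}\right).\label{eqn:second}
\end{align}
Inequality \eqref{eqn:first} is the first assertion for $i\leq I$. The assertion for $i>I$ follows because $X_{i+1}\subset X_{I+1}$ and $\epsilon_I^{-n}\leq1\leq\epsilon_1^{1-n}$.

The expected number of pairs at distance at most $9\epsilon_1$ is at most $CN^2\epsilon_1^n=C(k+1)N$. Any other edge of $\F$ has Euclidean length in $(9\epsilon_i,18\epsilon_i]$ for some $i\leq I$, and then both its ends lie in $X_{i+1}$. A cube of $\QQ(\epsilon_i)$ is within $18\epsilon_i$ of boundedly many others, so there are at most $C\sum_S\xi_i(S)^2$ such edges. The sum of \eqref{eqn:second} over $i\leq I$ is at most
\[
C(k+1)^2\left(\epsilon_1^{-n}+\epsilon_1^{2-2n}\right)=C\left((k+1)N+(k+1)^{2/n}N^{2-2/n}\right).
\]
The last term dominates, since $n\geq2$ and $k+1\leq N$.
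\end{proof}

Fix $k$ and $\alpha_0>0$. For large $N$ there is an $i$ with $\alpha_0/6<\epsilon_i\leq\alpha_0/3$. By Proposition \ref{prop:cubes}, the set $X_{i+1}$, of expected size $O(N^{1-1/n})$, then gives the exact homotopy type at all scales $\alpha\geq\alpha_0$.

\section{Example: random samples of a spherical shell}\label{sec:shell}

We now show that the order $N^{1-1/n}$ cannot be improved, even if the subset is chosen with knowledge of all of $X$. Inscribed regular simplices are known to cause the first change in the Rips thickenings of a sphere \cite{AAF}, and in the Rips complexes of random subsets of a circle \cite{AA}. We use them to force many points into the subset.

Let $\Omega=\{x:1\leq\|x\|\leq2\}$ and $f=1$, and fix $k$. Set
\[
\delta=N^{-1/n},\qquad a=\sqrt{2+2/n},\qquad M=150n.
\]
Chains have coefficients in $\Z/2$, and $\bd$ is the boundary operator.

\begin{defn}
A \emph{frame} is a tuple $v=(v_0,\dots,v_n)$ of unit vectors with $\langle v_i,v_j\rangle=-1/n$, or equivalently $\|v_i-v_j\|=a$, for $i\neq j$. It is \emph{realised} if each $B_{M\delta}(v_i)$ contains exactly one point $p_i$ of $X$, and $\|p_i-v_i\|\leq2\delta$. In this case we write $\sigma_v=\{p_0,\dots,p_n\}$.
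\end{defn}

Notice that $a-4\delta\leq\diam\sigma_v\leq a+4\delta$.

\begin{lem}\label{lem:maximal}
If $v$ is realised, then $\sigma_v$ is a maximal simplex of $\VR(X,a+4\delta)$.
\end{lem}

\begin{proof}
Let $x\in X$ be within $a+4\delta$ of every $p_i$. Then $\|x-v_i\|^2\leq(a+6\delta)^2\leq a^2+60\delta$. Since $\|x\|\geq1$, we obtain $\langle x,v_i\rangle\geq-\lambda/n$ for all $i$, where $\lambda=1+30n\delta$. These inequalities say that $y=x/\lambda$ is a convex combination $\sum t_iv_i$. If $t_i$ is the largest coefficient, then
\[
t_i\geq\sum_jt_j^2\geq\|y\|^2\geq\lambda^{-2}\geq1-2(\lambda-1).
\]
Hence $\|x-v_i\|\leq(\lambda-1)+2(1-t_i)\leq5(\lambda-1)=M\delta$, and so $x=p_i$.
\end{proof}

We next move the boundary of $\sigma_v$ onto a net whose size does not depend on $N$.

\begin{lem}\label{lem:chain}
There is $\eta=\eta(n)>0$ with the following property. Suppose that $\delta\leq\eta$, that $P\subset X$ satisfies $\Omega\subset B_\eta(P)$, and that $v$ is realised. Then there is an $n$-chain $g_v$ of $\VR(X,\diam\sigma_v)$ such that $\bd(\sigma_v+g_v)$ has all its vertices in $P$, and every simplex of $g_v$ has a vertex of norm greater than $1+2\delta$.
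\end{lem}

\begin{proof}
Let $\kappa=1/(2n)$ and, for $i\neq j$, set $x_{ij}=(1-\kappa^2)v_i-\kappa v_j$. These points are distinct, and $\|x_{ij}\|^2=1+3\kappa^2-3\kappa^4\in(1,4)$. A direct calculation gives
\begin{align*}
\|x_{ij}-v_i\|&\leq\kappa+\kappa^2,\\
\|x_{ij}-v_l\|^2&=a^2-\kappa^2-4\kappa^3-3\kappa^4&&\text{if }l\neq i,j,\\
\|x_{ij}-x_{i'j'}\|^2&\leq(1-\kappa^2+\kappa^4)a^2&&\text{if }\{i,i'\}\cap\{j,j'\}=\emptyset,
\end{align*}
where the last line uses $v_i-v_{i'}\perp v_j-v_{j'}$. All these distances are less than $a$, by a margin that depends only on $n$.

Choose $p_{ij}\in P\cap B_\eta(x_{ij})$. If $\eta$ is small enough, the $p_{ij}$ are distinct and have norm greater than $1+2\delta$, and the corresponding distances between the points $p_{ij}$ and $p_l$ are less than $a-4\delta$. For every non-empty proper subset $I$ of $\{0,\dots,n\}$, the set
\[
\{p_l:l\in I\}\cup\{p_{ij}:i\in I,\ j\notin I\}
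\]
is then a simplex of $\VR(X,\diam\sigma_v)$. Let $L$ be the complex generated by these simplices and let $L_0$ be its subcomplex induced on the $p_{ij}$. Note that $L$ contains every proper face $\sigma_J=\{p_l:l\in J\}$ of $\sigma_v$, but not $\sigma_v$.

We claim that $L_0\hookrightarrow L$ is a homotopy equivalence. For $J$ non-empty and proper, let $L_J=\{\gamma\in L_0:\gamma\cup\sigma_J\in L\}$. A non-empty set of points $p_{ij}$ belongs to $L_J$ exactly when none of its second indices lies in $J$ or occurs as one of its first indices. So $L_J$ is flag and contains the simplex $W=\{p_{ij}:i\in J,\ j\notin J\}$. Every $\gamma\in L_J$ extends into $W$, by adding $p_{ij}$ with $i\in J$ and $j$ a second index of $\gamma$. By Lemma \ref{lem:virk}, $L_J$ is contractible.

Now $L$ is obtained from $L_0$ by attaching the joins $\sigma_J*L_J$ in order of increasing $|J|$. Each is attached along the join of $L_J$ with the boundary of $\sigma_J$. Both joins are contractible, which proves the claim.

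Therefore the cycle $\bd\sigma_v$ is homologous in $L$ to a cycle of $L_0$. Let $g_v$ be an $n$-chain of $L$ that realises this homology. Since $\sigma_v\notin L$, each of its simplices contains some $p_{ij}$.
\end{proof}

\begin{thm}\label{thm:lower}
There is $c=c(n)>0$ such that the following holds with probability tending to $1$ as $N\to\infty$. If $Y\subset X$ and the persistence modules
\[
\big(H_n(\VR(Y,\alpha))\big)_{\alpha\geq1}\qquad\text{and}\qquad\big(H_n(\VR(\C(\alpha),\alpha))\big)_{\alpha\geq1}
\]
are isomorphic, then $|Y|\geq cN^{1-1/n}$.
\end{thm}

\begin{proof}
Cover $\Omega$ by finitely many subsets of positive volume and of diameter at most $\min\{\eta,1\}$. With probability tending to $1$, each contains more than $k$ points. Then $\C(1)=X$, and there is $P\subset X$ with $|P|\leq C$ and $\Omega\subset B_\eta(P)$. Almost surely, different pairs of points of $X$ determine different distances.

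Fix a maximal family of frames in which vertices of different frames are more than $2M\delta$ apart, and let $m$ be its size. A uniformly rotated frame has a vertex within $2M\delta$ of a vertex of the family with probability at most $Cm\delta^{n-1}$. By maximality this probability is $1$, so $m\geq c\delta^{1-n}=cN^{1-1/n}$.

The sets $B_{2\delta}(v_i)\cap\Omega$ and $B_{M\delta}(v_i)$ have volume comparable to $1/N$. So, for large $N$, each frame is realised with probability bounded away from zero. For the frames of our family these events depend on disjoint regions, and are independent. With probability tending to $1$, at least $cN^{1-1/n}$ of the frames are realised.

List their simplices as $\sigma_1,\sigma_2,\dots$, with diameters $1<b_1<b_2<\cdots$, and let $g_1,g_2,\dots$ be the chains of Lemma \ref{lem:chain}. The chains $\bd(\sigma_s+g_s)$ lie in a vector space of dimension at most $2^{|P|}$. For all but $2^{|P|}$ values of $s$, the $s$-th of them is therefore a sum of earlier ones. For such an $s$ we obtain a cycle
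\[
z_s=\sigma_s+g_s+\sum_{u\in U}(\sigma_u+g_u),\qquad U\subset\{1,\dots,s-1\},
\]
of $\VR(X,b_s)$. The vertices of $\sigma_s$ have norm at most $1+2\delta$, so $\sigma_s$ occurs in none of the chains $g_u$. Its coefficient in $z_s$ is thus $1$.

By Lemma \ref{lem:maximal}, adding a boundary in $\VR(X,b_s)$ does not change this coefficient. Hence the map
\[
H_n(\VR(X,b))\to H_n(\VR(X,b_s))
\]
is not surjective for any $1\leq b<b_s$. The same must hold for $Y$, so $b_s$ is the distance between two points of $Y$. As distances are distinct, these two points are vertices of $\sigma_s$. The simplices $\sigma_s$ are pairwise disjoint, and the result follows.
\end{proof}

\subsection{Final remarks}

The value of $\theta$ given by our proof is extremely small, and we have not tried to optimise it. Sections \ref{sec:cubes}, \ref{sec:random} and \ref{sec:shell} do not use it. Theorem \ref{thm:random} bounds the numbers of points and edges, and does not give a linear bound on the number of higher simplices. For fixed $k$ its edge bound is optimal in the plane, since $\F$ must be connected. We do not know whether $N^{2-2/n}$ edges are necessary when $n\geq3$.

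\end{document}
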